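# Counting Induced Subgraphs by Property: All About Those Pivotal Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a graph property $\phi$, the number of $k$-vertex induced subgraphs satisfying $\phi$ is a graph motif parameter. Its homomorphism basis governs which graph neural networks can express it and how hard it is to compute, but this basis has been understood only for special families of properties. We give an explicit classification of all properties. Call a pair of vertices *pivotal* if toggling its adjacency changes whether $\phi$ holds. If the number of disjoint pivotal pairs in a graph is bounded, then one level of the Weisfeiler–Leman hierarchy expresses the counts for all $k$, and they are computable in polynomial time given a test for $\phi$. Otherwise no level suffices, and counting is #W[1]-hard for decidable $\phi$. This completes the classification begun by Jerrum and Meeks and proves a conjecture of Curticapean, Döring and Neuen. Our lower bound on the Weisfeiler–Leman dimension is optimal up to a constant factor, and the dichotomy extends to relational structures and to weights with boundedly many values.

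## 1. Introduction

Message passing graph neural networks (GNNs) cannot count most patterns, so pattern counts are often supplied to them as features. Jin et al. (2024) showed that it is better to supply the homomorphism counts in the *basis* of the target function. Their framework reaches well beyond single patterns. For any graph property $\phi$, it covers the function

$$\mathsf{IndSub}^\phi_k(G)=\bigl|\{U\subseteq V(G): |U|=k,\ G[U]\text{ satisfies }\phi\}\bigr|.$$

To express it, they supply the counts of all connected graphs on at most $k$ vertices. This includes the $k$-clique, and so is feasible only for small $k$. For which properties does a cheaper basis suffice?

**Cancellations in the Basis.** The coefficients of $\mathsf{IndSub}^\phi_k$ are alternating sums with exponentially many terms, and it is difficult to tell which of them vanish. Every property that is non-trivial for infinitely many $k$ was conjectured to be hard (Dörfler et al., 2022; Roth et al., 2024). Curticapean et al. (2025) refuted this with the following property.

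**Example 1.1.** A graph is a *scorpion* if it has vertices $x,y,z$ such that $x$ is adjacent only to $y$, the vertex $y$ is adjacent exactly to $x$ and $z$, and $z$ is adjacent to all other vertices except $x$. On $k\ge5$ vertices this triple is unique. Induced scorpions can therefore be counted by enumerating triples and adding one binomial coefficient for each. △

**A Criterion Without Cancellations.** A pair of vertices of a graph $F$ is *pivotal* if toggling its adjacency changes the truth value of $\phi$. The *matching sensitivity* $s_\phi(k)$ is the largest number of pairwise disjoint pivotal pairs in any $k$-vertex graph. We show that $\phi$ has a basis of bounded treewidth exactly when $s_\phi$ is bounded.

**Example 1.2.** Let $\phi$ be connectedness, so that $\mathsf{IndSub}^\phi_k$ counts graphlets. Every edge of a path is pivotal, and hence $s_\phi(k)=\lfloor k/2\rfloor$. By our results, this observation alone proves that counting graphlets is #W[1]-hard and escapes every fixed level of the Weisfeiler–Leman (WL) hierarchy. △

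**Contributions.**

- We prove that a property has a basis of bounded treewidth only if that basis has bounded vertex cover number (Theorem 4.1). This establishes the conjecture of Curticapean et al. (2025).
- We show that bounded matching sensitivity characterizes both bounded WL dimension (Theorem 4.2) and tractable counting (Theorem 4.3).
- We show that our logarithmic lower bound is optimal (Proposition 4.4), and extend the dichotomy to weighted properties of relational structures (Theorem 4.5).
- We obtain one hardness condition that contains the known dichotomies for hereditary and for edge-monotone properties (Section 5).

## 2. Related Work

Bouritsas et al. (2023) and Barceló et al. (2021) enriched GNNs with subgraph and homomorphism counts, respectively. Jin et al. (2024) subsumed both through the homomorphism basis. The treewidth of this basis determines the WL dimension of a motif parameter (Dvořák, 2010; Neuen, 2024; Lanzinger and Barceló, 2024).

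Jerrum and Meeks (2015) initiated the study of counting induced subgraphs with a given property. Curticapean et al. (2017) showed that each such problem is fixed-parameter tractable or #W[1]-hard according to the treewidth of its basis. Their theorem does not say which properties fall on which side. That question has been answered for families defined by topological or algebraic conditions (Roth and Schmitt, 2020; Dörfler et al., 2022), and for properties closed under subgraphs (Roth et al., 2024), vertex deletion (Focke and Roth, 2022) or edge deletion (Döring et al., 2024).

Two works are closest to ours. Curticapean and Neuen (2025) studied the basis through the polynomial representing $\phi$, a viewpoint that we adopt. Curticapean et al. (2025) found the scorpion counterexample and proposed a revised conjecture: the problem should be hard whenever the graphs with non-zero coefficient in this polynomial have unbounded vertex cover number. The coefficients are, up to sign, the *alternating enumerators* of that literature. Several of the earlier papers give stronger running-time lower bounds for their particular families, and we do not recover those bounds.

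Our tools are classical. We use the granularity of Fourier coefficients (see O'Donnell, 2014), an argument of Bochert (1889) on permutation groups, and the relations between sensitivity and degree (Nisan and Szegedy, 1994; Huang, 2019). Section 5 counts orbits modulo primes in the manner of Rivest and Vuillemin (1976).

## 3. Background

**Graphs.** Graphs are finite and simple, and graph properties are invariant under isomorphism. A graph is *$d$-degenerate* if each non-empty subgraph has a vertex of degree at most $d$. Any $m$ of its vertices then span at most $dm$ edges. Degeneracy is at most treewidth, which is at most the vertex cover number.

Two vertices are *twins* if exchanging them is an automorphism. This is an equivalence relation. Each twin class is a clique or an independent set, and between two classes either all edges or no edges are present.

**Graph Motif Parameters.** A *graph motif parameter* is a finite rational combination $\Gamma=\sum_F\alpha(F)\,\mathsf{Hom}(F,\cdot)$ of homomorphism counts from non-isomorphic graphs. The coefficients are unique, and the graphs with $\alpha(F)\neq0$ form its *basis*. We use the folklore WL hierarchy, and say that $t$-WL *expresses* $\Gamma$ if $\Gamma$ agrees on any two graphs that $t$-WL does not distinguish.

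**Fact 3.1** (Dvořák, 2010; Neuen, 2024; Lanzinger and Barceló, 2024). *For $t\ge1$, $t$-WL expresses a graph motif parameter if and only if all graphs in its basis have treewidth at most $t$.*

**Fact 3.2** (Curticapean et al., 2017). *Let $(\Gamma_k)$ be a computable sequence of graph motif parameters. Computing $\Gamma_k(G)$ from $(G,k)$, with parameter $k$, is fixed-parameter tractable if the bases have bounded treewidth. Otherwise it is #W[1]-hard under parameterized Turing reductions.*

We write $\#\mathrm{IndSub}(\phi)$ for this problem when $\Gamma_k=\mathsf{IndSub}^\phi_k$. We write $w_\phi(k)$ for the largest treewidth in the basis of $\mathsf{IndSub}^\phi_k$. Maxima over empty sets are zero.

**Polynomials and Sensitivity.** Every function on a Boolean cube is represented by a unique multilinear polynomial. Its *monomials* are the sets of variables with non-zero coefficient. Identify graphs on $[k]$ with their edge sets, and write the indicator of $\phi$ on these graphs as

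$$\phi_k(x)=\sum_{H\subseteq\binom{[k]}2}c_H\prod_{e\in H}x_e .$$

The monomials of $\phi_k$ are thus graphs on $[k]$. Let $\tau_\phi(k)$ be their largest vertex cover number.

The *sensitivity* $\mathrm{sens}(g)$ of a Boolean function $g$ is the maximum, over all inputs, of the number of variables whose individual flip changes $g$.

**Fact 3.3** (Nisan and Szegedy, 1994; Huang, 2019). *Every Boolean function $g$ satisfies $\mathrm{sens}(g)\le2\deg(g)^2$ and $\deg(g)\le\mathrm{sens}(g)^2$.*

## 4. All About Matching Sensitivity

We state the results in this section and the next. All proofs are in the appendices.

### 4.1. It Determines Expressiveness

For general motif parameters, small treewidth says nothing about vertex covers, as homomorphism counts from long paths show. Our central result is that this cannot happen when the counted sets are selected by a yes/no property.

**Theorem 4.1.** *Let $\phi$ be a graph property and $k\ge1$. If every monomial of $\phi_k$ is $d$-degenerate, then $\tau_\phi(k)\le2^{18d}$.*

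The proof compares two counts. From a sparse monomial with large vertex cover number we extract $r$ vertices whose permutations produce roughly $r^{r/2}$ or more distinct monomials. All of these survive in a restriction of $\phi_k$ that has degree $O(dr)$. But a Boolean function of that degree has only $2^{O(dr)}$ monomials.

Combining this with Fact 3.3 gives a criterion that does not mention the polynomial.

**Theorem 4.2.** *For every graph property $\phi$ and every $k\ge1$,*

$$w_\phi(k)\le\tau_\phi(k)\le2s_\phi(k)^2
\qquad\text{and}\qquad
s_\phi(k)\le2\tau_\phi(k)^2\le2^{36w_\phi(k)+1}.$$

*Consequently, the following are equivalent:*

1. *there is a $t$ such that $t$-WL expresses $\mathsf{IndSub}^\phi_k$ for all $k$;*
2. *$w_\phi$ is bounded;*
3. *$\tau_\phi$ is bounded;*
4. *$s_\phi$ is bounded.*

This tells us which features to supply. If $s_\phi\le s$, every basis graph has a vertex cover of size at most $2s^2$ (Lemma A.4). Homomorphism counts multiply over components, so it suffices to supply the counts of connected graphs with at most $k$ vertices and such a cover. For fixed $s$, their number is polynomial in $k$.

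Conversely, if $s_\phi(k)>2^{36t+1}$, then no architecture bounded by $t$-WL expresses $\mathsf{IndSub}^\phi_k$. This remains so if it is given all homomorphism counts from graphs of treewidth at most $t$.

### 4.2. It Determines Tractability

**Theorem 4.3.** *Let $\phi$ be a decidable graph property.*

1. *If $s_\phi$ is bounded, then $\mathsf{IndSub}^\phi_k(G)$ can be computed with $k^{O(1)}$ evaluations of $\phi$ on $k$-vertex graphs and further time polynomial in $|V(G)|+k$. In particular, $\#\mathrm{IndSub}(\phi)$ is fixed-parameter tractable.*
2. *If $s_\phi$ is unbounded, then $\#\mathrm{IndSub}(\phi)$ is #W[1]-hard.*

By Theorem 4.2, the second part is equivalent to the conjecture of Curticapean et al. (2025). The first part adds a collapse. If $\phi$ is decidable in polynomial time and FPT $\neq$ #W[1], then $\#\mathrm{IndSub}(\phi)$ is fixed-parameter tractable only if it is solvable in polynomial time with $k$ part of the input.

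### 4.3. It Gives an Optimal Lower Bound

Theorem 4.2 gives $w_\phi(k)=\Omega(\log s_\phi(k))$. Nesting scorpions along a binary tree shows that the logarithm is necessary.

**Proposition 4.4.** *There is a decidable property $\phi$ such that, for every $j\ge0$ and $k=6\cdot2^j-4$, we have $s_\phi(k)\ge2^j$ and $w_\phi(k)\le4j+1$.*

Since $s_\phi\le2\tau_\phi^2$, the exponential dependence in Theorem 4.1 is necessary as well.

### 4.4. It Goes Beyond Graph Properties

Inputs to GNNs often carry labels, directions or relations of higher arity. Fix a finite relational signature, and view a structure on $[k]$ as a set of *facts* $P(a_1,\dots,a_j)$. The *Gaifman graph* of a set of facts joins distinct elements that occur in a common fact.

Let $\phi$ now be an isomorphism-invariant function from structures to $\mathbb Q$, and put $\mathsf{IndSub}^\phi_k(G)=\sum_{|U|=k}\phi(G[U])$. A fact is pivotal in a structure if toggling it changes the value of $\phi$. Let $s_\phi(k)$ be the largest matching number of the Gaifman graph of the pivotal facts of a $k$-element structure.

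**Theorem 4.5.** *Let $\phi$ be computable. Suppose there is a $q$ such that, for each $k$, it takes at most $q$ values on $k$-element structures. Then $\#\mathrm{IndSub}(\phi)$ is fixed-parameter tractable if $s_\phi$ is bounded, and #W[1]-hard otherwise.*

## 5. Applications

For a concrete property, hardness now follows from one family of examples. Cycles work for being Hamiltonian, Eulerian or regular, since deleting any edge destroys the property. Perfect matchings work for having a non-singular adjacency matrix.

To treat whole families of properties, we show that a tractable property cannot distinguish graphs in which every vertex has many twins.

**Proposition 5.1.** *For every $\tau$ there is an $M$ with the following property. If $\tau_\phi(k)\le\tau$, then $\phi$ is constant on the $k$-vertex graphs whose twin classes all have at least $M$ vertices.*

**Corollary 5.2.** *Let $\phi$ be decidable. Suppose that, for every $M$, it distinguishes two graphs of the same order whose twin classes all have at least $M$ vertices. Then $\#\mathrm{IndSub}(\phi)$ is #W[1]-hard, and no fixed level of WL expresses all functions $\mathsf{IndSub}^\phi_k$.*

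**Edge-Monotone Properties.** The corollary applies to every decidable property that distinguishes $K_k$ from the edgeless graph on $k$ vertices for infinitely many $k$. It needs no closure assumption and no arithmetic condition on $k$. A property that is closed under edge deletion and non-trivial on $k$ vertices distinguishes these two graphs. This gives the dichotomy of Döring et al. (2024).

**Hereditary Properties.** Let $\phi$ be closed under vertex deletion, true on arbitrarily large graphs, and false on some graph $F$. By Ramsey's theorem it holds on all cliques or on all edgeless graphs. It fails on the graph obtained by replacing each vertex of $F$ with $M$ twins. The corollary therefore gives the dichotomy of Focke and Roth (2022).

## 6. Discussion and Future Work

Matching sensitivity decides whether counting by a property has bounded WL dimension and whether it is tractable. It does not fix the exact dimension. The lower bound in Theorem 4.2 is optimal up to a constant factor, but we do not know whether the quadratic upper bound can be made linear.

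It would also be useful to have a normal form for the tractable properties. We expect that each is determined by the neighborhoods of boundedly many vertices which, as in a scorpion, can be recognized from their incident pairs. We have not proved this.

## A. Technical Details

We use two observations about a multilinear polynomial $f$ and a set $Q$ of its variables.

- **(R1)** If the variables outside $Q$ are fixed, every monomial of the resulting function has the form $H\cap Q$ for a monomial $H$ of $f$.
- **(R2)** If $H$ is a monomial of $f$, then the variables outside $Q$ can be fixed to Boolean values so that $H\cap Q$ is a monomial of the resulting function.

For (R2), regard the coefficient of $H\cap Q$ as a multilinear polynomial in the variables outside $Q$. It contains the monomial $H\setminus Q$, so it is non-zero at some Boolean point.

### A.1. Theorem 4.1

The first two lemmas are standard, and we include their proofs.

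**Lemma A.1.** *If $g:\{0,1\}^N\to\mathbb Z$ has degree at most $D$ and $|g|\le B$, then $g$ has at most $B^2\,8^D$ monomials.*

*Proof.* By Möbius inversion, $g$ has integer coefficients. Substitute $x_i=(1-z_i)/2$ with $z_i\in\{-1,1\}$. The coefficients in the variables $z_i$ are integer multiples of $2^{-D}$. By Parseval's identity their squares sum to at most $B^2$, so at most $B^24^D$ of them are non-zero. Substituting back, each term yields at most $2^D$ monomials. ∎

**Lemma A.2** (Bochert). *A permutation group on $r$ points that contains no 3-cycle has order at most $r^{r/2}$.*

*Proof.* Let $S$ be a smallest set of points whose pointwise stabilizer is trivial. The group has order at most $r^{|S|}$. Suppose that $|S|>r/2$. The complement of $S$ is smaller than $S$, so some element $g\ne1$ moves only points of $S$. Choose a point $a$ moved by $g$. Some element $h\neq1$ fixes $S\setminus\{a\}$ pointwise, and it must move $a$. The supports of $g$ and $h$ meet exactly in $a$. Their commutator is therefore a 3-cycle, a contradiction. ∎

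The next lemma finds a part of any sparse graph that has few symmetries. Permutations of a set $R$ are understood to fix all vertices outside $R$.

**Lemma A.3.** *Let $H$ be a $d$-degenerate graph with at least one vertex. There are sets $\emptyset\ne R\subseteq Z\subseteq V(H)$ such that, with $r=|R|$:*

1. *$Z$ is a vertex cover of $H$ and $|Z|\le2r$;*
2. *every neighbor of a vertex of $R$ lies in $Z$;*
3. *at most $(d+1)^r\,r^{r/2}$ permutations of $R$ are automorphisms of $H$.*

*Proof.* Call a twin class *large* if it has at least $d+2$ vertices. The graph $H$ contains neither $K_{d+2}$ nor $K_{d+1,d+1}$. Hence each large class is independent and has at most $d$ neighbors. In particular, no two large classes are adjacent.

Let $Z$ consist of $d+1$ vertices from each large class, together with all vertices of the other classes. Let $X$ be the set of neighbors of large classes. Then $X\subseteq Z$, and $X$ meets no large class. Put $R=Z\setminus X$.

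The union of the large classes is independent, so $Z$ is a vertex cover. If there are $\ell$ large classes, then $|X|\le d\ell$ and $r\ge(d+1)\ell$. Thus $|Z|=r+|X|\le2r$. Since $Z$ is non-empty, so is $R$. No vertex of $R$ has a neighbor in a large class, which proves the second item.

Let $\mathcal G$ be the group of permutations of $R$ that are automorphisms of $H$. Each twin class meets $R$ in at most $d+1$ vertices. We can therefore color $R$ with $d+1$ colors so that distinct twins receive different colors. The subgroup $\mathcal G_0$ preserving this coloring has index at most $(d+1)^r$, the number of all colorings.

Suppose that $\mathcal G_0$ contains a 3-cycle. Its three vertices have the same neighbors among the remaining vertices, and they span a triangle or an independent set. They are therefore twins of the same color, which is impossible. Lemma A.2 now gives $|\mathcal G_0|\le r^{r/2}$, and the third item follows. ∎

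*Proof of Theorem 4.1.* If $d=0$, no monomial has an edge. Assume $d\ge1$. Let $H$ be a monomial of $\phi_k$, and take $R$ and $Z$ from Lemma A.3. Divide the pairs of $[k]$ into three kinds:

- *inner* pairs, which are contained in $Z$;
- *cross* pairs, which have one end in $R$ and the other outside $Z$;
- *outer* pairs, which are all others. These are disjoint from $R$.

The graph $H$ contains no cross pair, so it remains a monomial when all cross variables are set to zero. By (R2), we can then fix the outer variables so that $H[Z]$ is a monomial of the resulting Boolean function $g$ of the inner variables.

A permutation of $R$ fixes each outer pair and permutes the cross pairs among themselves. As $\phi$ is invariant under isomorphism, $g$ is invariant under all permutations of $R$. Every image of $H[Z]$ under such a permutation is therefore a monomial of $g$.

A permutation of $R$ that preserves $H[Z]$ is an automorphism of $H$. By Lemma A.3 and $r!\ge(r/e)^r$, the number of distinct images is at least

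$$\frac{r!}{(d+1)^r\,r^{r/2}}\ \ge\ \left(\frac{\sqrt r}{e(d+1)}\right)^{r}.$$

On the other hand, (R1) shows that every monomial of $g$ is a $d$-degenerate graph on $Z$. Hence $\deg g\le d|Z|\le2dr$. By Lemma A.1, $g$ has at most $8^{2dr}$ monomials.

Comparing the two bounds gives $\sqrt r\le e(d+1)\,2^{6d}$. The vertex cover $Z$ of $H$ thus satisfies

$$|Z|\le2r\le2e^2(d+1)^2\,2^{12d}\le2^{18d}. \qquad ∎$$

### A.2. Theorem 4.2

We first recall how the polynomial relates to the basis. This connection is known (Dörfler et al., 2022; Curticapean and Neuen, 2025).

**Lemma A.4.** *Every monomial of $\phi_k$ belongs, up to isomorphism, to the basis of $\mathsf{IndSub}^\phi_k$. Every graph in this basis has at most $k$ vertices and vertex cover number at most $\tau_\phi(k)$.*

*Proof.* Let $\mathsf{Inj}$ count injective homomorphisms. Summing $\phi_k$ over all injective maps $[k]\to V(G)$ gives

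$$\mathsf{IndSub}^\phi_k(G)=\frac1{k!}\sum_Hc_H\,\mathsf{Inj}(H,G). \tag{1}$$

By Möbius inversion over partitions, $\mathsf{Inj}(H,\cdot)$ equals $\mathsf{Hom}(H,\cdot)$ plus a combination of counts from quotients of $H$ with fewer vertices. The coefficient $c_H$ depends only on the isomorphism type of $H$. A $k$-vertex graph $H$ therefore has coefficient $c_H/|\mathrm{Aut}(H)|$ in the homomorphism expansion. Every other basis graph is a quotient of a monomial, and taking quotients does not increase the vertex cover number. ∎

**Lemma A.5.** *Let $\mu$ be the largest matching number of a monomial of $\phi_k$. Then $\mu\le s_\phi(k)^2$ and $s_\phi(k)\le2\mu^2$.*

*Proof.* We may assume that $\phi_k$ is not constant. Let $Q$ be a matching of size $\mu$ in a monomial. By (R2), some restriction of $\phi_k$ to the variables in $Q$ has degree $\mu$. By Fact 3.3, there is an input at which at least $\sqrt\mu$ of these variables are pivotal. They are disjoint pairs, so $s_\phi(k)\ge\sqrt\mu$.

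Conversely, let $Q$ be a set of $s_\phi(k)$ disjoint pivotal pairs in a graph $F$. Fix all other variables as in $F$. The restriction has sensitivity $s_\phi(k)$, and by (R1) it has degree at most $\mu$. Fact 3.3 gives $s_\phi(k)\le2\mu^2$. ∎

*Proof of Theorem 4.2.* We have $\mu\le\tau_\phi(k)\le2\mu$. Lemmas A.4 and A.5 therefore give $w_\phi(k)\le\tau_\phi(k)\le2s_\phi(k)^2$ and $s_\phi(k)\le2\tau_\phi(k)^2$.

By Lemma A.4, every monomial has treewidth at most $w_\phi(k)$ and is thus $w_\phi(k)$-degenerate. Theorem 4.1 gives $\tau_\phi(k)\le2^{18w_\phi(k)}$, which is the remaining inequality. The equivalences follow from these inequalities and Fact 3.1. ∎

### A.3. Proposition 4.4

*Proof.* Put $k_j=6\cdot2^j-4$, so that $k_0=2$ and $k_j=2k_{j-1}+4$. Let $\mathcal P_0=\{K_2\}$. For $j\ge1$, a *head* in a graph on $k_j$ vertices is a tuple $(x,y,z,c)$ of distinct vertices such that:

- $x$ is adjacent only to $y$;
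- $y$ is adjacent exactly to $x$, $z$ and $c$;
- $z$ is adjacent to all other vertices except $x$;
- exactly half of the remaining $2k_{j-1}$ vertices are adjacent to $c$.

Let $\mathcal P_j$ consist of the graphs with a head for which both halves induce members of $\mathcal P_{j-1}$. Let $\phi$ be membership in $\bigcup_j\mathcal P_j$.

A graph has at most one head. Suppose $(x',y',z',c')$ is another. If $x'\ne x$, then $z'$ equals $x$ or is adjacent to it, so $z'\in\{x,y\}$. This is impossible because $z'$ has degree $k_j-2\ge6$. Hence $x'=x$ and $y'=y$. The vertices $z$ and $c$ are then distinguished by their degrees.

The recursive decomposition of a member of $\mathcal P_j$ is therefore unique, and it ends in $2^j$ disjoint edges. Deleting one of these edges leaves all heads intact, so by uniqueness it destroys the property. Thus $s_\phi(k_j)\ge2^j$.

To bound the treewidth, arrange the roles of the vertices in a rooted tree $T_j$. Here $T_0$ is a path on two nodes. The tree $T_j$ is a path on the four head roles, with two copies of $T_{j-1}$ attached below it. The definition of $\mathcal P_j$ prescribes an edge or a non-edge for each ancestor–descendant pair, and nothing else. These pairs form a graph $C_j$ of treewidth at most $4j+1$, as one sees by taking the root-to-leaf paths as bags.

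Consider maps from the roles to $V(G)$ that send prescribed edges to edges and prescribed non-edges to distinct non-adjacent vertices. Every such map is injective. Indeed, two incomparable roles differ in their adjacency to the role $c$ of their last common head. By uniqueness of the decomposition, the number of these maps is $2^{2^j}\,\mathsf{IndSub}^\phi_{k_j}(G)$.

Let $A$ be the adjacency matrix of $G$. The same number is a sum, over all maps, of a product with one factor for each edge of $C_j$. Each factor is $A_{uv}$ or $1-A_{uv}-[u=v]$, where $u,v$ are the images of the two ends. Expanding the product keeps, deletes or contracts each edge of $C_j$. Terms with loops vanish, and parallel edges can be merged. Every basis graph is therefore a minor of $C_j$, and $w_\phi(k_j)\le4j+1$. ∎

### A.4. Proposition 5.1

*Proof.* Choose distinct odd primes $p_1,p_2>2\tau$ and let $M=p_1p_2$. Every twin class with at least $M$ vertices can be divided into *parts* of sizes $p_1$ and $p_2$.

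We show that $\phi$ is unchanged when we delete all edges inside one part, or all edges between two parts. After either operation each part is still a set of twins. Repeating the operations leads to the edgeless graph, which proves the proposition. Below, $h$ is a restriction of $\phi_k$, so it has integer coefficients and its monomials have vertex covers of size at most $\tau$.

*Inside a part.* Let $B$ be a part of prime size $p$. Let $h$ be the restriction to the pairs inside $B$, with all other pairs as in the current graph. It is invariant under a cyclic shift of $B$. A non-empty graph fixed by this shift contains a $p$-cycle, whose vertex cover number exceeds $\tau$. The non-constant monomials of $h$ therefore fall into orbits of size $p$. Hence $h(\mathbf 1)\equiv h(\mathbf 0)\pmod p$. Both values lie in $\{0,1\}$, so they are equal.

*Between two parts.* Let $A,B$ be distinct parts with $|B|=p$, and let $h$ be the restriction to $A\times B$. It is invariant under permutations of $A$ and of $B$. Let $h_i$ be its value when $i$ vertices of $A$ are joined to all of $B$ and the others to none of $B$.

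Modulo $p$, only monomials fixed by the cyclic shift of $B$ contribute to $h_i$. These have the form $A'\times B$, and $|A'|\le\tau$ because $p>\tau$. Thus there are integers $b_j$ with

$$h_i\equiv\sum_{j=0}^{\tau}b_j\binom ij\pmod p\qquad(0\le i\le|A|).$$

The right side is a polynomial in $i$ over $\mathbb F_p$ of degree at most $\tau$. At the distinct points $0,\dots,2\tau$ it takes values in $\{0,1\}$. It takes one of these values at least $\tau+1$ times, so it is constant. Hence $h_{|A|}=h_0$. ∎

Under the hypothesis of Corollary 5.2, this proposition shows that $\tau_\phi$ is unbounded. Theorems 4.2 and 4.3 then give the corollary.

## B. Regarding Complexity

*Proof of Theorem 4.3.* As $\phi$ is decidable, the expansions in Lemma A.4 are computable from $k$. If $s_\phi$ is unbounded, then so is $w_\phi$, and Fact 3.2 gives #W[1]-hardness.

Suppose that $s_\phi$ is bounded, and fix a constant $\tau$ with $\tau_\phi\le\tau$. We may assume $\tau\le k\le|V(G)|$, since smaller $k$ can be handled by a constant-size table and enumeration.

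The *profile* of a tuple of $\tau$ distinct vertices records two things. The first is the labeled graph that the tuple induces. The second is, for each $T\subseteq[\tau]$, the number $n_T$ of other vertices adjacent to exactly the entries indexed by $T$. In $k$-vertex graphs there are at most $2^{\tau^2}(k+1)^{2^\tau}$ profiles. Let $N_\theta(F)$ be the number of tuples with profile $\theta$ in $F$.

If $H$ has a vertex cover of size $\tau$, then $\mathsf{Inj}(H,F)$ is a sum over the possible images of this cover, and each summand depends only on the profile of the image. Applying (1) to $k$-vertex graphs shows that there are rationals $a_\theta$ such that

$$\phi_k(F)=\sum_\theta a_\theta N_\theta(F)\quad\text{for all graphs $F$ on $[k]$.} \tag{2}$$

To find such coefficients, construct for each profile $\eta$ a graph $F_\eta$ that has a tuple of profile $\eta$ and no edge avoiding that tuple. Evaluate $\phi$ on these graphs and solve the equations (2) for them. This linear system has polynomial size and is consistent.

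Every solution of the system satisfies (2) on all graphs. To see this, let $\delta$ be the difference of the two sides. All monomials of $\delta$ have vertex cover number at most $\tau$. Every graph with such a cover is isomorphic to some $F_\eta$, so $\delta$ vanishes on it. If $\delta$ were non-zero, its value on an inclusion-minimal monomial would be the non-zero coefficient of that monomial, a contradiction.

Finally, sum (2) over all $k$-subsets of $V(G)$. For a tuple $\bar v$ of $\tau$ distinct vertices of $G$, let $m_T(\bar v)$ be the counts in its profile in $G$. Then

$$\mathsf{IndSub}^\phi_k(G)=\sum_{\bar v}\ \sum_{\theta}a_\theta\prod_{T\subseteq[\tau]}\binom{m_T(\bar v)}{n_T(\theta)},$$

where $\theta$ ranges over the $k$-vertex profiles whose labeled graph is the one induced by $\bar v$. This expression can be evaluated in polynomial time. ∎

## C. More on Relational Structures and Weights

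*Proof of Theorem 4.5.* The variables of $\phi_k$ are now the facts over $[k]$. Graph parameters of a set of facts refer to its Gaifman graph. We check the three steps of the argument.

**The basis.** The proof of Lemma A.4 applies unchanged, with repeated entries allowed in the facts of a quotient. Fact 3.2 also holds over a fixed signature. Dalmau and Jonsson (2004) prove the corresponding statement for single homomorphism counts. The terms of a linear combination can be recovered from its values on products $G\times X$, because $\mathsf{Hom}(F,G\times X)=\mathsf{Hom}(F,G)\,\mathsf{Hom}(F,X)$ and the functions $\mathsf{Hom}(F,\cdot)$ are linearly independent (Chen and Mengel, 2016; Curticapean et al., 2017).

It remains to prove two statements. First, $s_\phi$ is bounded exactly when the monomials have bounded matching number. Second, bounded degeneracy of the monomials implies bounded vertex cover number.

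**Sensitivity.** Let $a$ be the maximum arity. From a set of facts with a matching of size $m$, choose one fact containing each matching edge. This gives a set $Q$ of at least $m/a$ facts, any $j$ of which have matching number at least $j$.

Suppose first that the facts form a monomial. By (R2), some restriction to $Q$ has degree $|Q|$. The indicator of one of its level sets then also has degree $|Q|$. Fact 3.3 gives $s_\phi(k)\ge\sqrt{m/a}$.

Suppose next that the facts are the pivotal facts of a structure $F$, and that all monomials have matching number at most $\mu$. Fix the variables outside $Q$ as in $F$. The restriction $g$ has degree at most $\mu$. The indicator of $g=\phi(F)$ is a polynomial of degree less than $q$ in $g$, and it has sensitivity $|Q|$. Fact 3.3 gives $m/a\le2(q\mu)^2$.

**Vertex covers.** Suppose that all monomials are $d$-degenerate, and let $H$ be one of them. Apply Lemma A.3 to its Gaifman graph. Call a fact inner if its entries lie in $Z$, cross if it has an entry in $R$ and an entry outside $Z$, and outer otherwise. As in Theorem 4.1, we obtain a function $g$ of the inner facts that is invariant under permutations of $R$ and has $H[Z]$ as a monomial.

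An automorphism of $H$ is an automorphism of its Gaifman graph. The orbit of $H[Z]$ therefore again has size at least $(\sqrt r/(e(d+1)))^r$.

A $d$-degenerate graph on $Z$ has at most $2^d|Z|$ non-empty cliques, and each is the entry set of boundedly many facts. Hence $\deg g\le D:=Cr$ for an integer $C\geq1$ depending only on $d$ and the signature.

The values of $g$ may be arbitrary rationals, so we replace them with small integers. Let $g_1,\dots,g_{q'}$, where $q'\le q$, be the indicators of the level sets of $g$. Each is invariant under permutations of $R$. A combination $\sum_i\lambda_ig_i$ has degree at most $D$ exactly when its alternating sums over all $(D+1)$-dimensional subcubes vanish. These conditions are homogeneous integer linear equations in $\lambda$, whose coefficient vectors have Euclidean norm at most $2^{D+1}$.

By Cramer's rule and Hadamard's inequality, the solution space is spanned by integer vectors with entries of absolute value at most $B=2^{(D+1)q}$. The values of $g$ form a solution. One of the spanning vectors therefore defines an invariant integer-valued function that still has $H[Z]$ as a monomial. Applying Lemma A.1 to this function gives

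$$\left(\frac{\sqrt r}{e(d+1)}\right)^{r}\le B^2\,8^D\le2^{7qCr}.$$

So $r$, and with it the size of the vertex cover $Z$, is bounded in terms of $d$, $q$ and the signature. ∎
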